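# EXACT α-OPTIMAL POINTS FOR CONVEX AND REGULAR QUASICONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A point $x\in R^n$ is called α-optimal for a locally Lipschitz function $f$ if zero is a convex combination of subgradients taken within distance α of $x$. This is Goldstein stationarity with no error in the gradient. Let $f$ be convex, or quasiconvex and Clarke regular, and let some sublevel set lie between the balls of radii α and $R\ge 2\alpha$ about the origin. We construct a deterministic process that finds an α-optimal point, together with the convex combination, after at most $Cn^C\log(R/\alpha)$ exact evaluations of $f$ and a subgradient. The bound involves no Lipschitz constant and no condition number. For $R\ge Cn\alpha$ it is optimal up to a factor polynomial in $n$. For general Lipschitz functions with the same bound on a sublevel set, no fixed number of evaluations suffices for a deterministic process if $n\ge2$ and $R\ge12\alpha$.

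2020 Mathematics Subject Classification: 49J52, 90C25, 90C60.

Keywords and phrases: Lipschitz functions, α-optimal points, Goldstein subdifferential, quasiconvex functions, oracle complexity, ellipsoid method.

## 1. α-Optimal Points for Lipschitz Functions

In [12], [13], Proudnikov studied an α-subdifferential $D_\alpha f(x)$, formed from averages of gradients along short curves that start at $x$. It was meant to serve Lipschitz functions as the ε-subdifferential serves convex ones, and [13] ends by proposing a Newton-like process for reaching an α-optimal point.

For the ε-subdifferential this task is well understood. That set contains zero precisely at the ε-minimizers, and cutting plane methods find such a point in a number of steps logarithmic in $1/\varepsilon$ [10]. We ask whether an exact inclusion can be reached equally fast when the subdifferential is enlarged by collecting nearby gradients.

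Let $B$ be the closed Euclidean unit ball and $\partial f$ the Clarke subdifferential. We use the standard enlargement of this kind, due to Goldstein [5]:

$$\partial_\alpha f(x)=\operatorname{co}\bigcup_{y\in x+\alpha B}\partial f(y).$$

The curves in [13] have speed at most $1+c$, so $D_\alpha f(x)\subset\partial_{(1+c)\alpha}f(x)$. In this paper a point $x$ is called *α-optimal* if

$$0\in\partial_\alpha f(x).\tag{1}$$

Existing complexity results concern the relaxation $\operatorname{dist}(0,\partial_\alpha f(x))\le\varepsilon$. For Lipschitz functions, randomized methods reach it in about $\alpha^{-1}\varepsilon^{-3}$ steps [3], [16], and a lower bound of this order is proved in [8]. Lower bounds for deterministic methods are given in [4], [7], [9].

For convex functions, Kornowski and Shamir [9] obtained better powers of α and ε. They also showed that a point with a small subgradient cannot be found in a bounded number of steps. For a convex function with Lipschitz constant $L$ and a minimizer in $RB$, cutting planes and Ekeland's principle solve the relaxation in $O(n\log(LR/(\alpha\varepsilon)))$ steps.

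All these upper bounds tend to infinity as $\varepsilon\to0$. Nor can (1) be solved by locating a minimizer to within α, since for $n\ge2$ that is impossible in a bounded number of steps (Example 5.1). The only approach to (1) known to us is to apply Brouwer's theorem to an interpolation of the gradients, as in simplicial fixed point methods [14]. This uses a grid with at least of order $(R/\alpha)^n$ points.

We show that a polynomial in $n$ times $\log(R/\alpha)$ is enough.

Let $f:R^n\to R$ be continuous and *quasiconvex*, that is, let its sublevel sets be convex. A *call* of the oracle at $x$ returns $f(x)$ and a vector $g(x)$ such that

$$f(y)\le f(x)\quad\Longrightarrow\quad (g(x),y-x)\le0.\tag{2}$$

Every subgradient of a convex function satisfies (2). So does every Clarke subgradient of a locally Lipschitz, Clarke regular quasiconvex function, because then $(g(x),y-x)\le f'(x;y-x)\le0$. Only calls are counted, and all computations with real numbers are exact.

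A *certificate of radius α* is a point $x$, points $x_0,\dots,x_n\in x+\alpha B$ at which the oracle was called, and numbers $\lambda_j\ge0$ such that

$$\sum_j\lambda_j=1,\qquad\sum_j\lambda_j\,g(x_j)=0.$$

By Carathéodory's theorem, any finite relation of this form can be reduced to $n+1$ terms. We assume that numbers $\alpha>0$ and $R\ge2\alpha$ are given, and that

$$\alpha B\subset\{f\le c\}\subset RB\quad\text{for some }c.\tag{3}$$

**Theorem 1.1.** *There are an absolute constant $C$ and a deterministic process with the following property. For every continuous quasiconvex $f$ satisfying (3), and every oracle satisfying (2), it finds a certificate of radius α after at most*

$$Cn^C\log(R/\alpha)$$

*calls. In particular, with a subgradient oracle it finds an α-optimal point if $f$ is convex, or if $f$ is locally Lipschitz, Clarke regular and quasiconvex.*

For convex $f$, the point $x$ is an exact global minimizer of

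$$y\mapsto\sum_j\lambda_jf(y+x_j-x),$$

an average of translates of $f$ by vectors of length at most α. Corollary 4.1 gives a constrained version that does not need (3).

An oracle is *local* if its answer at $x$ depends only on the germ of $f$ at $x$. It may, for instance, return all derivatives that exist there.

**Theorem 1.2.** *Consider deterministic processes with a local oracle that must output an α-optimal point, with or without a certificate.*

*(a) There are absolute constants $c_1,C_1>0$ such that, for $R\ge C_1n\alpha$, at least $c_1n\log(R/\alpha)$ calls are needed on the class of convex Lipschitz functions satisfying (3).*

*(b) For $n\ge2$ and $R\ge12\alpha$, no fixed number of calls suffices on the class of all 2-Lipschitz functions satisfying (3).*

The plan of the proof of Theorem 1.1 is as follows. We maintain a convex body that is an intersection of slightly shifted sublevel sets, and a matrix that describes its shape. Once the body has small diameter, the normals around it give a certificate. Ordinary cuts need not reduce the diameter, since they may keep shrinking directions that are already thin. In Section 3 we produce a cut exactly parallel to all the thin directions. It may compress them by an arbitrarily large factor, but this factor is read from the answers of the oracle and does not enter the cost.

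We use the shallow-cut ellipsoid method [6], [10] and the perceptron argument [11]. Separating widely different scales to remove a dependence on the data is an idea familiar from linear programming [15]. Exact certificates for polyhedra given by an oracle, at a cost depending on a condition number, were obtained in [2].

## 2. Intersections of Shifted Sublevel Sets

If the oracle returns $g(x)=0$, we have a certificate and stop. We therefore assume that all its vectors are nonzero. Then (2) and continuity give

$$f(y)<f(x)\quad\Longrightarrow\quad(g(x),y-x)<0.\tag{4}$$

For a subspace $Z$, let $P_Z$ be the orthogonal projection onto $Z$, and let $B_Z=B\cap Z$. Let $O_Z$ be the convex hull of the vectors $\pm e_j$, where $(e_j)$ is an orthonormal basis of $Z$. Thus $n^{-1/2}B_Z\subset O_Z\subset B_Z$. All polynomial bounds below have absolute coefficients and degrees.

A *system* is a finite list of pairs $(a_i,c_i)\in R^n\times R$. Its *spread* is $\max_i\|a_i\|$, and its *body* is the closed convex set

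$$T=\bigcap_iS_i,\qquad S_i=\{x\mid f(x+a_i)\le c_i\}.$$

To *test* a point $x$ is to call the oracle at all the points $x+a_i$. A test either shows that $x\in T$, or gives an index $i$ with $x\notin S_i$. In the second case $(g(x+a_i),y-x)\le0$ for all $y\in S_i$.

A *ρ-frame* of $T$ is a point $z$ and an invertible matrix $M$ such that

$$z+MB\subset T\subset z+\rho MB.$$

Put $\rho_0=2n^{3/2}$. We use the following standard fact (see [6, Chapter 3]).

**(E)** If $v\in R^d$ is a unit vector, then $\{y\mid\|y\|\le1,\ (v,y)\le 1/(2d)\}$ lies in an explicitly known ellipsoid whose volume is at most $e^{-1/(16d)}$ times that of the unit ball.

For $d\ge2$ this ellipsoid has one semiaxis $(d+\frac12)/(d+1)$, and its other semiaxes equal $\sqrt{(d^2-\frac14)/(d^2-1)}$.

**Lemma 2.1.** *If $T$ lies in a known ellipsoid of volume at most $e^K\operatorname{vol}T$, then a $\rho_0$-frame of $T$ can be found with $O(n^2(K+1))$ tests.*

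**Proof.** Given an ellipsoid $z+AB\supset T$, test the points $z\pm Ae_j/(2n)$. If all of them lie in $T$, then $(z,A/\rho_0)$ is a $\rho_0$-frame. Otherwise a test gives a cut to which (E) applies, and we pass to a smaller ellipsoid containing $T$. This can happen at most $16nK$ times. □

When a frame is fixed, we use the coordinates $p$ given by $x=z+Mp$. We keep the names $T$ and $S_i$, so that $B\subset T\subset\rho B$, and put $f_i(p)=f(z+Mp+a_i)$.

Let $p\notin S_i$ and $G=M^{\top}g(z+Mp+a_i)$. Since $B\subset S_i$, we have $(G,p)\ge\|G\|>0$. Define the *normal* $\nu_i(p)=G/(G,p)$. It satisfies

$$\|\nu_i(p)\|\le1,\qquad(\nu_i(p),p)=1,\qquad(\nu_i(p),y)\le1\ \text{ if }f_i(y)\le f_i(p).\tag{5}$$

If zero is a convex combination of normals, it is also a convex combination of the corresponding answers of the oracle.

**Lemma 2.2.** *Let $Z\ne\{0\}$ be a subspace and $\kappa_0>0$. Suppose that a procedure returns, for each unit vector $e\in Z$, a vector $v\in B_Z$ with $(v,e)\ge\kappa_0$. Then $O(n^2/\kappa_0^2)$ uses of it give vectors whose convex hull contains $\frac{\kappa_0}{2\sqrt n}B_Z$.*

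**Proof.** Fix a vertex $w$ of $\kappa_0O_Z$. Put $d_0=0$ and $d_l=d_{l-1}+w-v_l$, where $v_l$ is returned for the direction of $d_{l-1}$. Any direction may be used when $d_{l-1}=0$. Then $(d_{l-1},w-v_l)\le0$, and so $\|d_l\|^2\le4l$.

For $l=\lceil16n/\kappa_0^2\rceil$, the mean of $v_1,\dots,v_l$ is within $\kappa_0/(2\sqrt n)$ of $w$. Do this for every vertex. The support function of the resulting convex hull is at least $\kappa_0/\sqrt n-\kappa_0/(2\sqrt n)$ on the unit sphere of $Z$. □

**Lemma 2.3.** *Let a system of spread $r$ and a $\rho_0$-frame $(z,M)$ of its body be given. With $O(n^5)$ tests one can find both*

*(a) a certificate of radius $r+2\rho_0\|M\|$, and*

*(b) a subsystem of $O(n^5)$ pairs for whose body $(z,M)$ is an $8n^2$-frame.*

**Proof.** For a unit vector $e$, the test of $p=2\rho_0e$ gives a normal $\nu$ with $(\nu,e)=1/(2\rho_0)$. Lemma 2.2 with $Z=R^n$ gives normals whose convex hull contains $(8n^2)^{-1}B$. In particular it contains zero, which proves (a).

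Keep only the pairs that supplied these normals. The new body contains $B$. By (5) it satisfies $(\nu,y)\le1$ for each of the normals, so it lies in $8n^2B$. □

## 3. Cuts Parallel to a Subspace

In this section a system of spread $r$ and a ρ-frame $(z,M)$ of its body are fixed, and we work in the coordinates of the frame. First we find small balls on which the normals have almost constant projection onto a given subspace.

**Lemma 3.1.** *Let $Z$ be a subspace, $e\in Z$ a unit vector, and $0<\varepsilon\le1$. Put*

$$N=\lceil10\sqrt n/\varepsilon\rceil,\qquad\zeta=N^{-3n-1},\qquad\theta=\zeta/(10\rho).$$

*With a number of tests polynomial in $n,\rho,1/\varepsilon$, one can find an index $i$ and a point $p\in5\rho B_Z$ such that $p+\theta B$ does not meet $S_i$, and*

$$(\nu_i(q),e)\ge\frac1{4\rho},\qquad\|P_Z(\nu_i(q)-\nu_i(q'))\|\le\varepsilon\qquad\text{for }q,q'\in p+\theta B.$$

**Proof.** Test $2\rho e$ to find $i$ with $2\rho e\notin S_i$. Let $\gamma$ be the gauge of $S_i$. It is convex and 1-Lipschitz, since $B\subset S_i$. For $y_0=4\rho e$ we have $\gamma(y_0)>2$, and $\gamma\le5\rho$ on $y_0+B$. For $\lambda>0$, the inequality $\gamma(y)\le\lambda$ means $y/\lambda\in S_i$. Hence bisection computes $\gamma$ on $y_0+B$ with error $\zeta/8$ in $O(\log(\rho/\zeta))$ tests.

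Let $e_1,\dots,e_k$ be an orthonormal basis of $Z$, and put

$$h_j=N^{-3j},\qquad\Delta_j(y)=\gamma(y+h_je_j)+\gamma(y-h_je_j)-2\gamma(y).$$

We choose $y_1,\dots,y_k$ in turn. The sum of $\Delta_j$ over the points $y_{j-1}+lh_je_j$, $1\le l\le N$, telescopes and is at most $2h_j$. Since $\zeta\le h_j/N$, the computed values let us select one of these points, $y_j$, with $\Delta_j(y_j)\le3h_j/N$.

Put $y=y_k\in Z$. Then $\|y-y_j\|\le2h_j/N^2$ for $0\le j\le k$. Consequently

$$\Delta_j(y)\le4h_j/N\qquad(1\le j\le k).$$

Choose $\mu$ with $\gamma(y)-2\zeta\le\mu\le\gamma(y)-\zeta$, and put $p=y/\mu$. We have $1\le\mu\le5\rho$ and $\|p\|\le5\rho$.

Let $q\in p+\theta B$. Then $\|\mu q-y\|\le\zeta/2$, so $\gamma(\mu q)>\mu$ and $q\notin S_i$. By (5), the vector $\nu=\nu_i(q)$ satisfies $(\nu,\cdot)\le\gamma$ and

$$(\nu,y)\ge\mu-\zeta/2\ge\gamma(y)-3\zeta.$$

It follows that

$$\pm h_j(\nu,e_j)\le\gamma(y\pm h_je_j)-\gamma(y)+3\zeta.$$

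Thus $(\nu,e_j)$ lies in an interval that does not depend on $q$ and has length at most $4/N+6\zeta/h_j\le10/N$. This proves the second estimate. The first follows from

$$(\nu,y_0)\ge\gamma(y_0)-4/N^2-3\zeta\ge1.\qquad\square$$

The next lemma is the main step.

**Lemma 3.2.** *Let $Z\ne R^n$ be a subspace, and put $b=5\rho\max_{e\in B_Z}\|Me\|$. With a number of tests polynomial in $n$ and $\rho$, one can find either a certificate of radius $r+b$, or all of the following:*

*(a) an enlarged system, of spread at most $r+b$, in which the number of new pairs is polynomial in $n$ and $\rho$;*

*(b) a unit vector $V\perp Z$ such that $(V,p)\le1$ on the body $T'\subset T$ of this system;*

*(c) a $\rho_0$-frame of $T'$.*

**Proof.** Suppose first that $Z=\{0\}$. Take any index $i$ and a vertex $q$ of $O_{R^n}$ at which $f_i$ is largest. Add the pair $(a_i,f_i(q))$. Then $T'\supset O_{R^n}$, so Lemma 2.1 gives (c). The answer of the oracle at $q$, transformed to the frame and normalized, gives (b).

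Now let $k=\dim Z\ge1$. Put

$$\kappa=\frac1{16n^2\rho},\qquad\varepsilon=\frac\kappa4,$$

and take $\theta$ from Lemma 3.1. Then $\theta\le\kappa^2/44$, and $\log(1/\theta)$ is bounded by a polynomial in $n$ and $\rho$.

*Step 1. Normals that span $Z$.* Apply Lemma 2.2 with $\kappa_0=1/(4\rho)$, using Lemma 3.1 to return $P_Z\nu_i(p)$. We get indices $i_l$ and points $p_l\in5\rho B_Z$ for $1\le l\le m$, where $m$ is polynomially bounded. Write

$$\varphi_l=f_{i_l},\qquad\bar\nu_l=\nu_{i_l}(p_l).$$

The convex hull of the vectors $P_Z\bar\nu_l$ contains $2n\kappa B_Z$.

Number them so that the first $k$ span a parallelepiped of largest volume. By Cramer's rule, each of the vectors is a linear combination of the first $k$ with coefficients in $[-1,1]$. Hence $\operatorname{co}\{\pm P_Z\bar\nu_l\mid l\le k\}\supset2\kappa B_Z$.

Let $\nu_l=\nu_{i_l}(q_l)$ for any points $q_l\in p_l+\theta B$. Lemma 3.1 and a comparison of support functions give

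$$\operatorname{co}\{P_Z\nu_l\mid1\le l\le m\}\supset\kappa B_Z,\qquad\operatorname{co}\{\pm P_Z\nu_l\mid1\le l\le k\}\supset\kappa B_Z.\tag{6}$$

Define

$$W=\{w\mid(\bar\nu_l,w)=0\text{ for }1\le l\le k\}.$$

Then $R^n=W\oplus Z$. If $p=w+y$ with $w\in W$ and $y\in Z$, then $\kappa\|y\|\le\max_{l\le k}|(\bar\nu_l,p)|\le\|p\|$. Therefore

$$\|w\|\le2\|p\|/\kappa.\tag{7}$$

By (4),

$$p_l\text{ minimizes }\varphi_l\text{ on }p_l+W\qquad(1\le l\le k).\tag{8}$$

*Step 2. Sublevel sets with a common piece parallel to $W$.* For $1\le l\le m$, let $q_l=p_l+w_l$ be a vertex of $p_l+\theta O_W$ at which $\varphi_l$ is largest. Put

$$\nu_l=\nu_{i_l}(q_l),\qquad u_l=P_W\nu_l,\qquad S'_l=\{\varphi_l\le\varphi_l(q_l)\}.$$

By quasiconvexity, $S'_l\supset p_l+\theta O_W$.

Suppose that all $u_l$ vanish. Then $(\nu_l,p_l-q_l)=0$, so (4) forces $\varphi_l(p_l)=\varphi_l(q_l)$. By (5), $(\bar\nu_l,w)\le0$ on $\theta O_W$, that is, $\bar\nu_l\perp W$ for every $l$. Some convex combination of the $\bar\nu_l$ is also orthogonal to $Z$, and hence is zero. The points $z+Mp_l+a_{i_l}$ lie within $r+b$ of $z$, so we have the required certificate.

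Assume from now on that some $u_l\ne0$. Renumber the first $k$ indices so that $\|u_1\|=\max_{1\le l\le k}\|u_l\|$. Choose a unit vector $e\in W$ with $u_1=\|u_1\|e$, and put

$$D=\frac{\theta}{3\sqrt n}\,(O_W-2e)\subset\theta O_W.$$

We add an index $l=0$, with $i_0=i_1$, $\varphi_0=\varphi_1$ and $p_0=p_1$. Let $q_0=p_0+w_0$ be a vertex of $p_0+D$ at which $\varphi_0$ is largest, and define $\nu_0,u_0,S'_0$ as above. Since $q_l\notin S_{i_l}$, we have

$$S'_l\supset B\cup(p_l+D)\qquad(0\le l\le m).\tag{9}$$

By (8) and (5), $(u_0,w_0)\ge0$. The form of $D$ then gives $(u_0,e)\le\|u_0\|/2$. Hence

$$\|u_0-u_1\|^2\ge\|u_0\|^2-\|u_0\|\,\|u_1\|+\|u_1\|^2\ge\tfrac34\|u_1\|^2.$$

The points $q_0$ and $q_1$ both lie in $p_1+\theta B$. We obtain

$$\|u_0-u_1\|\ge\|u_1\|/2,\qquad\|P_Z(\nu_0-\nu_1)\|\le\kappa/4.\tag{10}$$

*Step 3. Cancellation of the components in $Z$.* Put

$$t=\max_{0\le l\le m}\|u_l\|\in(0,1],\qquad K=\operatorname{co}\{\nu_0,\dots,\nu_m\}.$$

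The set $K\cap Z^\perp$ is nonempty by (6). Let $\omega$ be the largest norm of its elements. We claim that

$$t\le22\,\omega/\kappa^2.\tag{11}$$

First we show that, for real coefficients $\beta_l$,

$$G=\sum_l\beta_l\nu_l\perp Z\quad\Longrightarrow\quad\|G\|\le\frac{2\omega}{\kappa}\sum_l|\beta_l|.\tag{12}$$

Split $G=G^+-G^-$ according to the signs of the coefficients, and put $v=P_ZG^+=P_ZG^-$. Then $2\|v\|\le\sum|\beta_l|$. By (6) there is $H\in(\|v\|/\kappa)K$ with $P_ZH=-v$. Both $G^++H$ and $G^-+H$ are nonnegative combinations of the $\nu_l$ and are orthogonal to $Z$. The sum of their norms is therefore at most $\omega(\sum|\beta_l|+2\|v\|/\kappa)$. This proves (12).

By (6) and (10), there are $\beta_1,\dots,\beta_k$ with $\sum|\beta_j|\le1/4$ such that $\nu_0-\nu_1-\sum_{j=1}^k\beta_j\nu_j\perp Z$. Apply (12) and project onto $W$:

$$\tfrac12\|u_1\|\le\|u_0-u_1\|\le\tfrac14\|u_1\|+\frac{9\omega}{2\kappa}.$$

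Thus $\|u_1\|\le18\omega/\kappa$.

For any $l$, (6) also gives coefficients with $\sum|\beta_j|\le1/\kappa$ such that $\nu_l-\sum_{j=1}^k\beta_j\nu_j\perp Z$. The same argument yields

$$\|u_l\|\le\|u_1\|/\kappa+4\omega/\kappa^2\le22\omega/\kappa^2.$$

This is (11). In particular $\omega>0$. Let $V$ be a unit vector with $\omega V\in K\cap Z^\perp$.

*Step 4. The new body.* Put $s=\theta t$ and add the pairs

$$\bigl(a_{i_l}+(1-s)Mp_l,\ \varphi_l(q_l)\bigr),\qquad0\le l\le m.$$

They satisfy (a). The new body is

$$T'=T\cap\bigcap_{l=0}^m\bigl(S'_l-(1-s)p_l\bigr).$$

For $p\in T'$, (5) gives

$$(\nu_l,p)\le(\nu_l,q_l-(1-s)p_l)=s+(1-s)(u_l,w_l)\le2\theta t.\tag{13}$$

By (11), $(V,p)\le2\theta t/\omega\le44\theta/\kappa^2\le1$. This proves (b).

By (9) and convexity, $T'\supset(1-s)D+sB$. Hence $T'$ contains a translate of

$$\frac{\theta}{6n}B_W+\theta t\,B_Z.\tag{14}$$

Conversely, let $p=w+y\in T'$ with $w\in W$ and $y\in Z$. By (7), $\|w\|\le2\rho/\kappa$. By (6) and (13),

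$$\kappa\|y\|\le\max_l(\nu_l,y)\le2\theta t+t\|w\|\le3\rho t/\kappa.$$

So $T'$ lies in

$$\frac{2\rho}{\kappa}B_W+\frac{3\rho t}{\kappa^2}B_Z.\tag{15}$$

The number $t$ may be arbitrarily small, but it is known, and it cancels in the ratio of the volumes of (15) and (14). Thus $T'$ lies in a known ellipsoid of volume at most $(30n\rho/(\kappa^2\theta))^n\operatorname{vol}T'$. Lemma 2.1 gives (c) with polynomially many tests. □

## 4. The Optimization Process

**Proof of Theorem 1.1.** Put

$$\Lambda=8(24n^4)^n,\qquad\tau=\frac1{6n}.$$

A number $\delta\in(0,R]$ will be fixed at the end. Progress is measured by

$$\Phi(T)=\operatorname{vol}(T+\delta B),$$

computed in the original coordinates. The process does not need to know this quantity.

Start with the single pair $(0,\max_{j,\pm}f(\pm\alpha e_j))$. By (3), its body lies between $\alpha O_{R^n}$ and $RB$. Lemma 2.1 gives a $\rho_0$-frame with $O(n^3\log(nR/\alpha))$ calls.

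The process runs in phases. A phase starts with a system of $O(n^5)$ pairs, its body $T_0$, and a $\rho_0$-frame $(z_0,M_0)$. Let $s_1,\dots,s_n$ be the semiaxes of the ellipsoid $M_0B$, and let $Y$ be the span of the axes with $s_j\le\Lambda\delta$.

If $Y=R^n$, we take the certificate from Lemma 2.3(a) and stop.

Otherwise put $d=n-\dim Y$ and $\pi=P_{Y^\perp}$. During the phase the body $T$ only decreases, so its chords parallel to $Y$ have length at most $2\rho_0\Lambda\delta$. We maintain a $\rho_0$-frame $(z,M)$ of $T$ and an ellipsoid $\mathcal E\subset Y^\perp$ containing $\pi T$. Initially $\mathcal E=\pi(z_0+\rho_0M_0B)$.

*Shrinking $\mathcal E$.* Let $\Pi:R^n\to R^d$ be $\pi$ followed by an affine map that takes $\mathcal E$ onto the unit ball. Search for a point $x\in T$ with $\|\Pi x\|\le\tau$ by the ellipsoid method, starting from $z+\rho_0MB$. At each centre, cut by the constraint $\|\Pi x\|\le\tau$ if it is violated, and otherwise test the centre. After $O(n^2\log(2n))$ steps, either such a point has been found, or the current ellipsoid has volume less than $\tau^n\operatorname{vol}(MB)$.

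Suppose that no point has been found. Let $Q\supset T$ be the intersection of $z+\rho_0MB$ with the half-spaces obtained from the tests. The last ellipsoid contains $Q\cap\{\|\Pi x\|\le\tau\}$. If some $x_*\in Q$ had $\Pi x_*=0$, this set would contain $(1-\tau)x_*+\tau T$, whose volume is too large. Hence zero is outside the known compact convex set $\Pi Q$. Separation gives a unit vector $v$ with $(v,\Pi x)\le0$ on $T$, and (E) shrinks $\mathcal E$.

Suppose instead that a point $x$ has been found. Put $z'=(1-\tau)x+\tau z$. Then $\|\Pi z'\|\le2\tau$, and $(z',\tau M)$ is a ρ-frame of $T$ with $\rho=2\rho_0/\tau$. Apply Lemma 3.2 to this frame and to $Z=M^{-1}Y$. The bound on the chords gives $b\le5\rho\rho_0\Lambda\delta$.

If the lemma returns a certificate, we stop. Otherwise it returns a body $T'$, a frame of $T'$, and a vector $V$. Since $V\perp Z$, there is $v\in R^d$ such that

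$$(V,(\tau M)^{-1}(y-z'))=(v,\Pi y-\Pi z')\qquad(y\in R^n).$$

The left side has oscillation $2/\tau$ on $z+MB$, and $\Pi$ maps this set into the unit ball. Hence $\|v\|\ge1/\tau$. For $y\in T'$ we get

$$(v/\|v\|,\Pi y)\le\|\Pi z'\|+1/\|v\|\le3\tau=\frac1{2n}.$$

We replace $T$ by $T'$, and (E) again shrinks $\mathcal E$.

*The end of a phase.* After $O(n^3\log(2n))$ repetitions we have

$$\operatorname{vol}\mathcal E\le\Lambda^{-d}\operatorname{vol}\pi(M_0B).\tag{16}$$

Call the body at this moment $T_1$. Reduce the system by Lemma 2.3(b), and call its new body $T_2$. Find a $\rho_0$-frame of $T_2$ by Lemma 2.1. The next phase starts with $T_2$.

Throughout a phase the number of pairs is polynomial in $n$. Hence so is the number of calls. There is also a fixed polynomial $P(n)\ge1$ with the following property. The spread at the end of a phase, and the radius of any certificate at which we stop during it, exceed the initial spread of that phase by at most $P(n)\Lambda\delta$.

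*The decrease of $\Phi$.* Let $J$ be the symmetric matrix whose eigenvectors are the axes of $M_0B$, with eigenvalues $\max(s_j,\delta)$. Comparing support functions shows that $T_0+\delta B\supset z_0+JB$. Therefore

$$\Phi(T_0)\ge(2/\sqrt n)^n\det J.$$

The set $J^{-1}(T_1+\delta B)$ lies in a ball of radius $\rho_0+1$. By (16), the ellipsoid $J^{-1}\mathcal E$ has a semiaxis of length at most $1/\Lambda$, in some direction of $Y^\perp$. In that direction $J^{-1}(\delta B)$ also has half-width at most $1/\Lambda$, since $s_j>\Lambda\delta$ on $Y^\perp$. Thus $J^{-1}(T_1+\delta B)$ lies in a box with one side $4/\Lambda$ and the other sides $2(\rho_0+1)$. It follows that

$$\Phi(T_1)\le\frac4\Lambda(3n^2)^n\,\Phi(T_0).$$

The body $T_2$ lies in a translate of $8n^2T_1$. Consequently

$$\Phi(T_2)\le(8n^2)^n\Phi(T_1)\le\tfrac12\Phi(T_0).$$

*The choice of $\delta$.* Initially $\Phi\le\operatorname{vol}((R+\delta)B)$, and always $\Phi\ge\operatorname{vol}(\delta B)$. The process therefore stops, after at most

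$$1+n\log_2(1+R/\delta)\le3n\sqrt{R/\delta}$$

phases. The initial spread is zero, so the certificate has radius at most $3nP(n)\Lambda\sqrt{R\delta}$. Choose

$$\delta=\frac{\alpha^2}{R\,(3nP(n)\Lambda)^2}.$$

Then the radius is at most α. Also $\log(R/\delta)=O(\log(R/\alpha)+n\log(2n))$, which gives the stated number of calls. □

**Remark 4.1.** The process uses the values of $f$ only in comparisons. Apart from the final computation of the weights, it uses the vectors $g(x)$ only through their directions. Its course is therefore unchanged when $f$ is composed with a continuous strictly increasing function and the vectors are rescaled by positive factors.

We pass to constrained problems. Let $f$ be convex and $L$-Lipschitz on $R^n$, with $L>0$. Let $X\subset RB$ be a nonempty closed convex set, and put

$$F=f+2L\operatorname{dist}(\cdot,X).$$

**Lemma 4.1.** *If $0<\alpha\le R/3$, then $F$ satisfies (3) with $5R$ in place of $R$. If $\tilde x$ is α-optimal for $F$, and $x$ is its projection onto $X$, then*

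$$\|x-\tilde x\|\le6\alpha,\qquad f(x)\le\min_Xf+6L\alpha.$$

**Proof.** We have $F\le F(0)+3L\alpha$ on $\alpha B$, and $F(y)\ge F(0)+L\|y\|-4LR$ everywhere. This proves the first statement.

Let $\sum\lambda_jg_j=0$ be a convex combination with $g_j\in\partial F(x_j)$ and $\|x_j-\tilde x\|\le\alpha$. For every $y$,

$$F(y)\ge\sum_j\lambda_j\bigl(F(x_j)+(g_j,\tilde x-x_j)\bigr)\ge F(\tilde x)-6L\alpha.$$

Hence $f(x)+L\|x-\tilde x\|\le F(\tilde x)\le\min_Xf+6L\alpha$, and both estimates follow. □

**Corollary 4.1.** *Let $f$ be convex and $L$-Lipschitz on $R^n$, and let $X\subset RB$ be a nonempty closed convex set. Suppose that $X$ and $L$ are known and that $R\ge2\alpha$. With at most $Cn^C\log(R/\alpha)$ calls of a subgradient oracle, where $C$ is an absolute constant, one can find $x\in X$ such that*

$$0\in\partial_\alpha f(x)+\operatorname{co}\bigcup_{y\in X\cap(x+\alpha B)}N_X(y).$$

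*Here $N_X(y)$ is the normal cone to $X$ at $y$.*

**Proof.** Apply Theorem 1.1 to $F$ with radius $\alpha/7$, and project the output onto $X$ to get $x$. By Lemma 4.1, the points of the certificate lie within α of $x$, and so do their projections onto $X$. A subgradient of the distance function at a point is normal to $X$ at the projection of that point. □

## 5. Lower Bounds

We use the following result of Nemirovski and Yudin [10]; see also [1]. There is an absolute constant $c>0$ such that, for $0<\varepsilon\le c/n$, every deterministic process with a local oracle needs at least $cn\log(1/\varepsilon)$ calls to minimize all convex 1-Lipschitz functions over $B$ with error ε.

**Proof of Theorem 1.2.** (a) By scaling we may take $R=5$. Given a convex 1-Lipschitz function $f$, apply the process to $F=f+2\operatorname{dist}(\cdot,B)$. The germ of $F$ at a point is determined by that of $f$. By Lemma 4.1, $F$ satisfies (3), and the projection of the output onto $B$ minimizes $f$ over $B$ with error $6\alpha$. The quoted bound proves (a).

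(b) The construction hides the decisive gradients from a finite set of queries, as do the resisting oracles of [7], [9]. By scaling we may take $\alpha=1/3$ and $R\ge4$. Consider a process that makes at most $N$ calls, and put $\eta=2^{-N}/30$. Write $x=(x_1,x')$. For $r\in[1,2]$ and $\sigma=\pm1$ define

$$h_\sigma(x)=\max\{\|x'\|,\ x_1,\ -x_1-\sigma\eta x_2\},$$

$$f_\sigma(x)=\eta\arctan x_1+\min\{4\eta,\ \max\{0,h_\sigma(x)-r\}\}.$$

These functions are 2-Lipschitz. On $\alpha B$ we have $f_\sigma<\pi\eta/2$, while $f_\sigma>\pi\eta/2$ wherever $h_\sigma\ge r+4\eta$. The set $\{h_\sigma<r+4\eta\}$ lies in $4B$, so (3) holds.

We claim that a point $x$ with $\sigma x_2\le0$ is not α-optimal for $f_\sigma$. Every Clarke subgradient at a point $y$ is the sum of a positive multiple of $e_1$ and a nonnegative combination of the vectors

$$-e_1-\sigma\eta e_2\qquad\text{and}\qquad(0,y').$$

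The last vector occurs only if $\|y'\|\ge1$. Put

$$d'=\begin{cases}-\sigma e_2,&\|x'\|<2/3,\\ x'/\|x'\|-\sigma e_2,&\|x'\|\ge2/3,\end{cases}\qquad d=e_1+d'/\eta.$$

In both cases $(e_1,d)=1$ and $(-e_1-\sigma\eta e_2,d)\ge0$. Let $y\in x+\alpha B$. In the first case $\|y'\|<1$. In the second case

$$(y',d')\ge\|x'\|-\sigma x_2-2/3\ge0.$$

Hence every subgradient in $x+\alpha B$ has positive scalar product with $d$. This proves the claim.

Now put $h_0(y)=\max\{\|y'\|,|y_1|\}$, so that $|h_\sigma-h_0|\le\eta h_0$. If $|h_0(y)-r|>10\eta$, then $f_1$ and $f_{-1}$ have the same germ at $y$. It is the germ of $\eta\arctan y_1$ or of $\eta\arctan y_1+4\eta$.

If the process receives only answers of these two kinds, there are fewer than $2^N$ points that it can ever query. Each of them violates $|h_0(y)-r|>10\eta$ on an interval of values of $r$ of length $20\eta$. Since $2^N\cdot20\eta<1$, some $r\in[1,2]$ lies in none of these intervals.

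For this $r$, the process returns the same point $x$ for $f_1$ and for $f_{-1}$. One of the two signs satisfies $\sigma x_2\le0$, and for that sign the output is not α-optimal. □

The following example illustrates a phenomenon known from [10]. It shows that the process of Theorem 1.1 cannot work by approaching a minimizer.

**Example 5.1.** Let $n\ge2$, and fix a deterministic process with a local oracle and a bounded number of calls. Consider the convex functions

$$F(x)=\psi(x_1)+\max\{0,\|x'\|-1\},$$

where $\psi$ is a convex 1-Lipschitz function of one variable plus $2\operatorname{dist}(\cdot,[-1,1])$. By the quoted lower bound in dimension one, $\psi$ can be chosen so that no queried point minimizes $F$. For small $\eta>0$, the convex functions

$$F_\sigma(x)=\max\{F(x),\ \min F+\eta(2+\sigma x_2)\},\qquad\sigma=\pm1,$$

have the same germs as $F$ at all the queried points. Every minimizer of $F_\sigma$ satisfies $\sigma x_2\le-1$. Hence, for one of the signs, the output is at distance at least 1 from all minimizers. These functions satisfy (3) for $\alpha\le1$ with an absolute constant $R$, and Theorem 1.1 applies to them at a cost independent of $\eta$.

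**Remark 5.1.** The power of $n$ in Theorem 1.1 is large, and we have not tried to reduce it. We do not know whether $O(n\log(R/\alpha))$ calls suffice. Theorem 1.1 concerns the set $\partial_\alpha f$, and it makes no claim about the inclusion $0\in D_\alpha f(x)$ for the averaged subdifferential of [13].
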